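# Minimax Estimation of Maximum Mean Discrepancy between Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Over all distributions on $\mathbb R^d$, the minimax error of estimating the Maximum Mean Discrepancy (MMD) from $N$ observations has order $N^{-1/2}$ in every dimension. We ask what the rate becomes when the data really occupy many dimensions, and answer this for every radial kernel and log-concave distributions of effective rank at least $r$. If the two distributions share their moments of order below $j$, the minimax rate is $r^{-j/4}N^{-1/2}$ for $j=1$ and for even $j$, and $r^{-j/4}(N+\sqrt r)^{-1/2}$ for odd $j\ge3$. The bounds are non-asymptotic, include the dependence on the kernel, and match up to factors depending only on $j$. The empirical estimator is suboptimal for every $j$ and its $U$-statistic variant for every $j\geq2$. We construct estimators that attain the rates.

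## 1 Introduction

A bounded positive definite kernel $k$ with reproducing kernel Hilbert space $\mathcal H$ maps a probability measure $P$ to $\mu_P=\int k(\cdot,x)\,dP(x)$. The distance

$$\mathrm{MMD}_k(P,Q)=\|\mu_P-\mu_Q\|_{\mathcal H}$$

is a standard tool for comparing distributions [10]. It is estimated from independent samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_m\sim Q$, either by the distance $\mathrm{MMD}_{n,m}$ between the empirical measures or by the square root of a $U$-statistic.

**Worst-case estimation.** Tolstikhin, Sriperumbudur and Schölkopf [15] identified $n^{-1/2}+m^{-1/2}$ as the minimax rate for radial kernels on $\mathbb R^d$. This rate has since been extended to general kernels and spaces [6]. There are two lower bounds in [15], one with a factor $d^{-1/2}$ and one free of $d$. Both arguments use only the class $\mathcal G_d$ of Gaussians with covariance proportional to the identity, and in both $P$ and $Q$ differ only in their means.

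This raises two questions. What is the true dependence on the dimension for distributions that are spread out like those in $\mathcal G_d$? And how hard is the problem once the difference in means is removed? The second question matters because MMD is chosen for its ability to see beyond low-order moments. Those moments agree by design when distributions have been centred or whitened, or when $Q$ is a moment-matched approximation of $P$.

**MMD in high dimension.** In high dimension a radial kernel is close to the first terms of its Taylor expansion [7], and the effect on the usual MMD test is well studied [8, 13, 17]. The closest of these works is that of Yan and Zhang [17]. For linear images of product measures, they find which moments the $U$-statistic can detect at a given sample size. They analyse this one statistic and give no lower bound for other procedures.

On the minimax side, the closest work is that of Gogolashvili [9]. He shows that for large samples the error of estimating a kernel Stein discrepancy is governed by the Hilbert–Schmidt norm of a covariance operator, and that the $U$-statistic is optimal while the empirical estimator is not. For a Gaussian target and a bandwidth of order $\sqrt d$, the gap is $d^{1/4}$. The same norm governs tests for high-dimensional means [3, 11].

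**Contributions.** We answer both questions for log-concave distributions, with no independence assumption on the coordinates. Theorem 1 shows that the dimension enters through the factor $r^{-1/4}$, where $r$ is the effective rank. In particular, the correct factor on $\mathcal G_d$ is $d^{-1/4}$. Our main result, Theorem 2, shows that each further order of matched moments gains another factor $r^{-1/4}$, with a change of regime at sample size $\sqrt r$ for odd orders. These rates lie below the Hilbert–Schmidt scale of the $U$-statistic and require new estimators. Theorem 3 determines how large MMD can be between such distributions. The results are stated in Section 2 and proved in Section 3, with two lemmas deferred to the appendix.

**Notation.** A radial kernel is

$$k(x,y)=\psi(\|x-y\|^2),\qquad \psi(s)=\int e^{-ts}\,d\nu(t),$$

where $\nu$ is a finite nonzero measure on $(0,\infty)$. An atom at zero would not affect MMD. The Gaussian, Matérn and inverse multiquadric kernels are examples. The kernel enters our bounds only through

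$$B=\sup_{t>0}\nu([t,2t]),$$

which equals $1$ for every Gaussian kernel. Splitting the integral into dyadic intervals gives

$$s^l|\psi^{(l)}(s)|=\int (ts)^le^{-ts}\,d\nu(t)\le C_lB\qquad(l\ge1,\ s>0).\tag{1}$$

Let $\Sigma_P$ be the covariance matrix of $P$ and $\tau_P=\operatorname{tr}\Sigma_P$. For an integer $1\le r\le d$, let $\mathcal L_r$ be the set of distributions on $\mathbb R^d$ with a log-concave density and effective rank $\tau_P/\|\Sigma_P\|_{\rm op}\ge r$. Location and scale are unrestricted, so $\mathcal G_d\subset\mathcal L_d$. For $j\ge1$, put

$$\mathcal M_{r,j}=\Big\{(P,Q)\in\mathcal L_r\times\mathcal L_r:\ \int f\,dP=\int f\,dQ\ \text{ for all polynomials } f \text{ of degree}<j\Big\}.$$

Thus $\mathcal M_{r,1}=\mathcal L_r\times\mathcal L_r$. We write $N=\min(n,m)$ and $\rho=\mathrm{MMD}_k(P,Q)$. The $L^p$ norm of a random variable is $\|\cdot\|_p$, and tensors carry the Euclidean norm. In Sections 2 and 3, the constants $c,C$ and those hidden in $\lesssim,\asymp$ depend only on $j$.

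## 2 Main results

For a function $f$ on $(0,\infty)$, define

$$U_f=\frac{\sum_{i\ne i'}f(\|X_i-X_{i'}\|^2)}{n(n-1)}+\frac{\sum_{i\ne i'}f(\|Y_i-Y_{i'}\|^2)}{m(m-1)}-\frac{2\sum_{i,i'}f(\|X_i-Y_{i'}\|^2)}{nm}.$$

The usual unbiased estimator of $\rho^2$ is $U_\psi$. We begin with the case in which no moments are matched.

**Theorem 1.** *Let $k$ be radial, $1\le r\le d$, $N\ge2$, and $\delta_1=\sqrt B\,r^{-1/4}N^{-1/2}$. Then*

$$\inf_{\hat F}\sup_{P,Q\in\mathcal L_r}P^n\times Q^m\big\{|\hat F-\rho|\ge c\,\delta_1\big\}\ge\frac14,\qquad \sup_{P,Q\in\mathcal L_r}\mathbb E\Big(\sqrt{(U_\psi)_+}-\rho\Big)^2\le C\delta_1^2 .$$

*For $r=d$, the lower bound also holds with $\mathcal G_d$ in place of $\mathcal L_d$.*

We compare this with [15].

*(a)* The supremum over $t_0\le t_1$ of the kernel constant $\nu([t_0,t_1])\,t_0/t_1$ in [15, Theorem 2] lies between $B/2$ and $2B$. That constant therefore has the right order for log-concave distributions.

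*(b)* Theorem 1 rules out a dimension-free lower bound over $\mathcal G_d$, which is what the proof of [15, Theorem 2] would give. The step that fails is their condition (11). It requires $\mathrm{Shi}(z)\le2z$ for some $z>0$, whereas their $\mathrm{Shi}(z)=\int_0^z(e^x-e^{-x})x^{-1}dx$ always exceeds $2z$.

Their theorem, which concerns all smooth densities, remains true. For $n\le m$, let $Q$ be an equal mixture of two narrow, distant Gaussians, and let $P$ be either $Q$ or the mixture with weights $\frac12\pm\frac1{4\sqrt n}$. The Kullback–Leibler divergence between the samples is at most $1/4$, and the two values of MMD differ by nearly $\sqrt{2\psi(0)/n}/4$. Le Cam's two-point bound [16, Theorem 2.2] then implies their statement.

*(c)* Neither standard estimator benefits from matched moments, since each has its worst-case order of error already at $P=Q$. If $P=Q=\mathcal N(0,\sigma^2I_d)$, then

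$$\mathbb E\,\mathrm{MMD}_{n,m}^2=\big(\tfrac1n+\tfrac1m\big)\big(\psi(0)-\mathbb E k(X_1,X_2)\big),$$

which tends to $(\frac1n+\frac1m)\psi(0)\ge B/N$ as $\sigma\to\infty$. For a suitable $\sigma$ and large $d$, we show in Section 3.1 that $\mathbb E(U_\psi)_+\gtrsim B/(N\sqrt d)$.

We now define statistics $U^{(j)}$ that do benefit. They use polynomial control variates and do not need the values of the common moments.

For $j=2$, put $\kappa=\psi'(\|X_n-Y_m\|^2)$. Let $U^{(2)}$ be $U_f$ with $f(s)=\psi(s)-\kappa s$, computed without $X_n$ and $Y_m$.

For $j\ge3$, attach to triples $\xi=(x,a,b)$ and $\xi'=(x',a',b')$ of points in $\mathbb R^d$ the quadratic polynomial

$$\begin{aligned}S_{\xi\xi'}(z,z')={}&\|a+z(x-a)-a'-z'(x'-a')\|^2\\&+2z(1-z)\langle x-a,b-a\rangle+2z'(1-z')\langle x'-a',b'-a'\rangle .\end{aligned}$$

High-dimensional observations lie near a sphere, and the chord between two of them passes far inside it. The last two terms compensate for this. Let $Tf=f(1)-\sum_{l<j}f^{(l)}(0)/l!$, and apply $T$ in each variable:

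$$K_j(\xi,\xi')=T_zT_{z'}\,\psi\big(S_{\xi\xi'}(z,z')\big).$$

This involves $\psi$ and its derivatives only at the four squared distances between $\{x,a\}$ and $\{x',a'\}$. For $i\le M=\lfloor N/3\rfloor$, let $\xi_i=(X_{3i},X_{3i-1},X_{3i-2})$ and $\zeta_i=(Y_i,X_{3i-1},X_{3i-2})$. Set

$$U^{(j)}=\frac1{M(M-1)}\sum_{i\ne i'}\big[K_j(\xi_i,\xi_{i'})+K_j(\zeta_i,\zeta_{i'})-2K_j(\xi_i,\zeta_{i'})\big].$$

For fixed $j$, computing $U^{(j)}$ takes $O(N^2d)$ operations.

**Theorem 2.** *Let $k$ be radial, $j\ge2$, $1\le r\le d$ and $N\ge6$. Put*

$$\delta_j=\sqrt B\;r^{-j/4}\times\begin{cases}N^{-1/2},& j\text{ even},\\ (N+\sqrt r)^{-1/2},& j\text{ odd}.\end{cases}$$

*Then*

$$\inf_{\hat F}\sup_{(P,Q)\in\mathcal M_{r,j}}P^n\times Q^m\big\{|\hat F-\rho|\ge c\,\delta_j\big\}\ge\frac14,\qquad \inf_{\hat F}\sup_{(P,Q)\in\mathcal M_{r,j}}\mathbb E(\hat F-\rho)^2\asymp\delta_j^2 .$$

*For $r$ above a constant depending on $j$, the rate is attained by $(U^{(j)})_+^{1/2}$, unless $j$ is odd and $N<\sqrt r$. In that case it is attained by $\hat F=0$.*

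The role of parity is explained by the range of the quantity being estimated.

**Theorem 3.** *For every radial kernel, $j\ge3$ and $1\le r\le d$,*

$$\sup_{(P,Q)\in\mathcal M_{r,j}}\mathrm{MMD}_k^2(P,Q)\asymp B\,r^{-\lceil j/2\rceil}.$$

*(d)* Take a Gaussian kernel and $r=d$. The table gives the order of the sample size at which the worst-case error falls below a small fixed fraction of the largest possible MMD.

| Matched moments | Largest MMD | $\mathrm{MMD}_{n,m}$ | $(U_\psi)_+^{1/2}$ | Optimal estimator |
|---|---|---|---|---|
| orders $\le2$ | $d^{-1}$ | $d^2$ | $d^{3/2}$ | $d^{1/2}$ |
| orders $\le3$ | $d^{-1}$ | $d^2$ | $d^{3/2}$ | $1$ |
| orders $\le4$ | $d^{-3/2}$ | $d^3$ | $d^{5/2}$ | $d^{1/2}$ |
| orders $\le5$ | $d^{-3/2}$ | $d^3$ | $d^{5/2}$ | $1$ |

*(e)* The lower bounds use only infinitely differentiable densities, and the distribution with the larger sample can be a known Gaussian. They are proved by showing that $P=Q$ cannot be reliably tested against $\rho\ge2c\,\delta_j$. Conversely, thresholding the optimal estimator tests $P=Q$ against $\rho\ge C\delta_j$. Testing and estimation thus have the same rates on these classes, as [15] expected for the unrestricted problem.

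*(f)* Consecutive orders are also paired in [17, Lemma 2]. In their linear model, and under further assumptions, that lemma gives $\rho^2=O(d^{2-2\lceil j/2\rceil})$. Theorem 3 shows that log-concave distributions can be much farther apart once $j\ge5$. For $j=3$ and $r=d$, the order $1/d$ is familiar from the normal approximation of typical marginals [4].

## 3 Proofs

We use two results on log-concave measures. The first is the Kannan–Lovász–Simonovits conjecture, recently proved in [1, 2]. Its special case for $\|x\|^2$ under an isotropic law is the thin-shell theorem [12].

**Theorem 4** ([1, 2]). *There is a universal constant $C$ such that every log-concave random vector $X$ and every smooth $f$ satisfy $\operatorname{Var}f(X)\le C\|\operatorname{Cov}X\|_{\rm op}\,\mathbb E\|\nabla f(X)\|^2$.*

**Theorem 5** ([5, Theorems 7 and 8]). *Let $X$ have a log-concave density and let $f\neq0$ be a polynomial of degree at most two. Then $\|f(X)\|_p\le C_p\|f(X)\|_1$ for $p\ge1$, and $\mathbb P\{|f(X)|\le\epsilon\|f(X)\|_1\}\le C\sqrt\epsilon$ for $\epsilon>0$. The constants do not depend on the dimension.*

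All lower bounds follow the method of two fuzzy hypotheses [16, Section 2.7.4], with Ingster's prior of random signs [11]. By symmetry we may assume $N=n$. Suppose that $(\gamma,\gamma)$ and a family of pairs $(P_v,\gamma)$, with $v$ random, belong to the class and satisfy

$$\mathrm{MMD}_k(P_v,\gamma)\ge2\delta\ \text{ for all }v,\qquad \chi^2:=\chi^2(\mathbb E_vP_v^n,\gamma^n)\le1.\tag{2}$$

Then $\mathbb E_vP_v^n\times\gamma^m$ and $\gamma^{n+m}$ are within $1/2$ in total variation. The two error probabilities of the test $\mathbf 1\{\hat F\ge\delta\}$ sum to at least $1/2$. Hence, for one of the pairs, $|\hat F-\rho|\ge\delta$ with probability at least $1/4$.

Dilating the data changes neither $B$ nor the classes. In the lower bounds we may therefore assume $\nu([1/r,2/r])\ge B/2$. If $\mathrm{MMD}_t$ refers to the kernel $e^{-t\|x-y\|^2}$, then

$$\mathrm{MMD}_k^2=\int\mathrm{MMD}_t^2\,d\nu(t)\ge\frac B2\inf_{1/r\le t\le2/r}\mathrm{MMD}_t^2.\tag{3}$$

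Our hypotheses will live on $\mathbb R^r$ and have covariance proportional to $I_r$. For $d>r$, take their products with $\mathcal N(0,\eta^2I_{d-r})$ for small $\eta$. This preserves log-concavity, equality of moments and $\chi^2$, and the effective rank stays at least $r$. It multiplies $\mathrm{MMD}_t^2$ by $(1+4t\eta^2)^{-(d-r)/2}$, which is at least $1/2$ for $t\le 2/r$. So it suffices to treat $d=r$.

From now on $\gamma=\mathcal N(0,I_r)$, and $v,v'$ are independent and uniform on $\{\pm r^{-1/2}\}^r$. They satisfy

$$\mathbb Ee^{\lambda\langle v,v'\rangle}=\cosh(\lambda/r)^r\le e^{\lambda^2/(2r)}.\tag{4}$$

### 3.1 Proof of Theorem 1

**Lower bound.** Let $P_v=\mathcal N(\epsilon v,I_r)$ with $\epsilon^2=\sqrt r/n$. By (4), $1+\chi^2=\mathbb Ee^{n\epsilon^2\langle v,v'\rangle}\le e^{1/2}$. For $1/r\le t\le2/r$,

$$\mathrm{MMD}_t^2(P_v,\gamma)=2(1+4t)^{-r/2}\big(1-e^{-t\epsilon^2/(1+4t)}\big)\gtrsim\epsilon^2/r.$$

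By (3), condition (2) holds with $\delta=c\,\delta_1$.

**Upper bound.** Let $w_f(x)=\int f(\|x-y\|^2)\,d(P-Q)(y)$. Let $D_{PQ}(f)$ be the $L^2(P\times Q)$ norm of $f(\|x-y\|^2)$ after centring in both variables. This centring is the orthogonal projection that removes all functions of the form $f_1(x)+f_2(y)$. Hoeffding's decomposition gives

$$\operatorname{Var}U_f=\frac{4\operatorname{Var}_Pw_f}n+\frac{4\operatorname{Var}_Qw_f}m+\frac{2D_{PP}(f)^2}{n(n-1)}+\frac{2D_{QQ}(f)^2}{m(m-1)}+\frac{4D_{PQ}(f)^2}{nm}.\tag{5}$$

Let $P',P''\in\mathcal L_r$ have a common mean $\bar x$, let $s'=\tau_{P'}+\tau_{P''}$, and let $f(s)=\psi(s)-\kappa s$ for some real $\kappa$. By Lemma A.2(iii) with $l=2$, the centred version of $f(\|x-y\|^2)$ under $P'\times P''$ is

$$-2(\psi'(s')-\kappa)\langle x-\bar x,y-\bar x\rangle+R(x,y),\qquad\|R\|_2\lesssim B/r.\tag{6}$$

Since $\operatorname{tr}(\Sigma_{P'}\Sigma_{P''})\le\tau_{P'}\tau_{P''}/r$, it follows that

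$$D_{P'P''}(f)\lesssim|\psi'(s')-\kappa|\sqrt{\tau_{P'}\tau_{P''}/r}+B/r.\tag{7}$$

Let $\mathcal C_P$ be the covariance operator of $k(\cdot,X)$ in $\mathcal H$ for $X\sim P$. Its nonzero eigenvalues are those of the integral operator on $L^2(P)$ whose kernel is the centred $k$. Take $P'=P''=P$ and $\kappa=0$. Then (1), (6) and (7) give

$$\|\mathcal C_P\|_{\rm op}\lesssim|\psi'(2\tau_P)|\,\|\Sigma_P\|_{\rm op}+\frac Br\lesssim\frac Br,\qquad\|\mathcal C_P\|_{\rm HS}=D_{PP}(\psi)\lesssim\frac B{\sqrt r},$$

and likewise for $Q$. Because $w_\psi=\mu_P-\mu_Q$ has norm $\rho$ in $\mathcal H$,

$$\operatorname{Var}_Pw_\psi+\operatorname{Var}_Qw_\psi\lesssim B\rho^2/r.\tag{8}$$

Also $D_{PQ}(\psi)^2=\operatorname{tr}(\mathcal C_P\mathcal C_Q)\lesssim B^2/r$, whether or not the means agree. Thus

$$\operatorname{Var}U_\psi\lesssim \frac{B\rho^2}{rN}+\frac{B^2}{rN^2}\le\rho^2\delta_1^2+\delta_1^4,$$

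and Lemma A.1 completes the proof. ∎

To verify the claim in remark (c), take $r=d$ and $P=Q=\gamma$, with the scaling used in (3). Then $|\psi'(2d)|\gtrsim B/d$. Write $U_\psi=\psi'(2d)U_{\rm id}+U_f$, where $f(s)=\psi(s)-\psi'(2d)s$. By (5) and (7), $\|U_f\|_2\lesssim B/(dN)$ and $\|U_{\rm id}\|_2\asymp\sqrt d/N$. Since $U_{\rm id}$ is quadratic in the sample, Theorem 5 gives $\|U_{\rm id}\|_1\asymp\sqrt d/N$. Hence $\mathbb E(U_\psi)_+=\frac12\|U_\psi\|_1\gtrsim B/(N\sqrt d)$ for large $d$.

### 3.2 Proof of Theorem 2

**Lower bound.** Write $j=2l+\alpha$ with $\alpha\in\{0,1\}$. On $\mathbb R^r\setminus\{0\}$, use the coordinates

$$u=\frac{\|x\|^2-r}{\sqrt r},\qquad\theta=\frac{\sqrt r\,x}{\|x\|},\qquad\text{so that}\quad x=(1+u/\sqrt r)^{1/2}\,\theta.$$

Under $\gamma$, the variables $u$ and $\theta$ are independent, $\mathbb E\theta_1^2=1$ and $\mathbb E\theta_1^4\le3$. The density $\pi_r$ of $u$ satisfies $\pi_r(0)\asymp1$ by Stirling's formula, and

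$$(\log\pi_r)'(u)=-\frac{1+u\sqrt r/2}{\sqrt r+u},\qquad(\log\pi_r)''(u)=-\frac{r/2-1}{(\sqrt r+u)^2}.$$

Hence $1/\pi_r$ and its first two derivatives are bounded on $[0,1]$, uniformly in $r$. Fix a smooth probability density $\phi$ with compact support in $(0,1)$, and define

$$h(u)=\frac{\phi^{(l)}(u)}{\pi_r(u)(1+u/\sqrt r)^{\alpha/2}},\qquad g_v(x)=h(u)\big(\sin\langle v,\theta\rangle\big)^\alpha,\qquad dP_v=(1+\epsilon g_v)\,d\gamma.$$

*The moments agree.* Let $f$ be a homogeneous polynomial of degree less than $j$. If its degree and $\alpha$ have different parity, then $fg_v$ is odd and $\int fg_v\,d\gamma=0$. Otherwise the degree is $\alpha+2i$ with $0\le i<l$. The integral then splits into an angular factor and the radial factor $\int\phi^{(l)}(u)(1+u/\sqrt r)^i\,du$, which vanishes after $l$ integrations by parts.

*The densities are log-concave.* The function $g_v$ is supported in the shell $r\le\|x\|^2\le2r$. There the gradients of $u$ and $\langle v,\theta\rangle$, and the operator norms of their Hessians, are bounded by absolute constants. So $|g_v|$ and $\|\nabla^2g_v\|_{\rm op}$ are at most $C$. For $\epsilon\le\epsilon_0(j)$ we get $|\epsilon g_v|\le1/2$ and

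$$\nabla^2\log(1+\epsilon g_v)\preceq\frac{\epsilon\nabla^2g_v}{1+\epsilon g_v}\preceq I_r.$$

Thus $P_v$ is a log-concave probability measure. Its covariance is $I_r$ if $j\ge3$, and a multiple of $I_r$ by rotation invariance if $j=2$. Therefore $(P_v,\gamma)\in\mathcal M_{r,j}$.

*The MMD is large.* Expanding $e^{2t\langle x,y\rangle}$ in its power series shows that

$$e^{-t\|x-y\|^2}-\big(2t\langle v,x\rangle\langle v,y\rangle\big)^\alpha e^{-t\|x\|^2}e^{-t\|y\|^2}$$

is a positive semidefinite kernel. Integrating by parts again, we obtain

$$\begin{aligned}\mathrm{MMD}_t(P_v,\gamma)&\ge\epsilon(2t)^{\alpha/2}\Big|\int\langle v,x\rangle^\alpha e^{-t\|x\|^2}g_v\,d\gamma\Big|\\&=\epsilon(2t)^{\alpha/2}\,(\mathbb E\,\theta_1\sin\theta_1)^\alpha\,(t\sqrt r)^l\int\phi(u)e^{-tr-t\sqrt r\,u}\,du.\end{aligned}$$

Since $y\sin y\ge y^2-y^4/6$, we have $\mathbb E\,\theta_1\sin\theta_1\ge1/2$. As $l+\alpha=\lceil j/2\rceil$, inequality (3) yields

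$$\mathrm{MMD}_k^2(P_v,\gamma)\gtrsim B\epsilon^2r^{-\lceil j/2\rceil}.\tag{9}$$

*The hypotheses are hard to distinguish.* Let $I(v,v')=\int g_vg_{v'}\,d\gamma$. Then

$$1+\chi^2=\mathbb E\big(1+\epsilon^2I(v,v')\big)^n\le\mathbb Ee^{n\epsilon^2I(v,v')}.$$

For even $j$, we have $I\le C$, so $\epsilon^2=c/n$ gives $\chi^2\le1$.

For odd $j$, let $J(y)=\mathbb E\cos(\sqrt y\,\theta_1)$, which satisfies $|J'|\le1/2$. Then

$$I(v,v')=\tfrac12\,\mathbb Eh(u)^2\,\big[J(\|v-v'\|^2)-J(\|v+v'\|^2)\big].$$

This is odd in $v'$ and bounded by $C|\langle v,v'\rangle|$ in absolute value. By (4),

$$1+\chi^2\le\mathbb E\cosh\big(Cn\epsilon^2\langle v,v'\rangle\big)\le e^{C^2n^2\epsilon^4/(2r)}.$$

We may therefore take $\epsilon^2=c\min(1,\sqrt r/n)$. In both cases $\epsilon\le\epsilon_0$ for small $c$, and (9) gives (2) with $\delta\asymp\delta_j$. This also implies the lower bound on the mean squared error.

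For the upper bounds we may assume that $r$ exceeds a constant depending on $j$, since Theorem 1 covers the remaining values. Lemma A.2(ii) is then available for every exponent used below.

**Upper bound for $j=2$.** Condition on $\kappa$ and let $f(s)=\psi(s)-\kappa s$. Because the means agree, $w_{\rm id}$ is the constant $\tau_P-\tau_Q$. So $U^{(2)}$ is conditionally unbiased for $\rho^2$, and (8) also holds for $w_f$. It remains to bound the right-hand side of (7) for $P',P''\in\{P,Q\}$.

Put $s=\tau_P+\tau_Q$ and $S=\|X_n-Y_m\|^2$. By (1) and the mean value theorem, $s|\kappa-\psi'(s)|\lesssim B\,|S/s-1|\max(1,s/S)^2$. Lemma A.2 gives

$$s^2\,\mathbb E(\kappa-\psi'(s))^2\lesssim B^2/r.\tag{10}$$

The traces $\tau_P$ and $\tau_Q$ may differ, but the effect of this is controlled by $\rho$. Indeed, Lemma A.2(iii) with $l=2$ gives

$$\int(e^{-t\tau_P}-e^{-t\tau_Q})^2d\nu(t)=\psi(2\tau_P)+\psi(2\tau_Q)-2\psi(s)\le\rho^2+CB/r.$$

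Moreover, $\psi'(s)-\psi'(2\tau_P)=\int te^{-t\tau_P}(e^{-t\tau_P}-e^{-t\tau_Q})\,d\nu(t)$. By Cauchy–Schwarz and (1),

$$\tau_P^2\big(\psi'(s)-\psi'(2\tau_P)\big)^2\le\tau_P^2\,\psi''(2\tau_P)\,(\rho^2+CB/r)\lesssim B\rho^2+B^2/r,\tag{11}$$

and the same holds for $Q$. By (7), (10) and (11), each of the three quantities $D(f)^2$ in (5) has expectation at most $C(B\rho^2/r+B^2/r^2)$. Hence $\operatorname{Var}U^{(2)}\lesssim\rho^2\delta_2^2+\delta_2^4$, and Lemma A.1 applies.

**Upper bound for $j\ge3$.** We prove that

$$\mathbb E\big((U^{(j)})_+^{1/2}-\rho\big)^2\lesssim B\,r^{-j/2}/N.\tag{12}$$

This is the required bound unless $j$ is odd and $N<\sqrt r$. In that case Theorem 3 gives $\rho\lesssim\delta_j$, so $\hat F=0$ suffices.

We may assume that $\nu$ has bounded support. Restricting $\nu$ to $(0,t_{\max}]$ does not increase $B$. As $t_{\max}\to\infty$, the corresponding $\rho$ converges, and $U^{(j)}$ converges almost surely because it evaluates $\psi$ and its derivatives at positive arguments only. Fatou's lemma then gives (12) in general.

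*Step 1: a Hilbert space representation.* Regard the complex-valued functions in $L^2(\nu\times\mathcal N(0,I_d))$ as a real Hilbert space. For $\xi=(x,a,b)$, define a smooth curve in this space by

$$\Gamma_\xi(z)(t,\omega)=\exp\Big(\mathrm i\sqrt{2t}\,\langle\omega,a+z(x-a)\rangle-2tz(1-z)\langle x-a,b-a\rangle\Big).$$

Integrating over $\omega$ and then $t$ gives $\langle\Gamma_\xi(z),\Gamma_{\xi'}(z')\rangle=\psi(S_{\xi\xi'}(z,z'))$. Hence $K_j(\xi,\xi')=\langle T\Gamma_\xi,T\Gamma_{\xi'}\rangle$, and

$$U^{(j)}=\frac1{M(M-1)}\sum_{i\ne i'}\langle W_i,W_{i'}\rangle,\qquad W_i=T\Gamma_{\xi_i}-T\Gamma_{\zeta_i}.$$

The $W_i$ are i.i.d. They are square integrable because $\|T\Gamma_\xi\|$ grows at most polynomially in $\xi$.

The vector $\Gamma_\xi(1)$ depends only on $x$ and is a feature map of $k$. The exponent defining $\Gamma_\xi(z)$ is affine in $x$, and at $z=0$ it does not depend on $x$. So $\Gamma_\xi^{(l)}(0)$ is a polynomial of degree at most $l$ in $x$. Given $a$ and $b$, the terms with $l<j$ therefore have the same expectation under $P$ and $Q$. It follows that $\|\mathbb EW_1\|=\rho$ and $\mathbb EU^{(j)}=\rho^2$.

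If $\mathcal C$ is the covariance operator of $W_1$, then

$$\operatorname{Var}U^{(j)}\le\frac{4\rho^2\|\mathcal C\|_{\rm HS}}M+\frac{2\|\mathcal C\|_{\rm HS}^2}{M(M-1)},\qquad\|\mathcal C\|_{\rm HS}\le\|\langle W_1,W_2\rangle\|_2 .$$

By Lemma A.1, inequality (12) follows once we show that

$$\|K_j(\xi,\xi')\|_2\lesssim Br^{-j/2}\tag{13}$$

whenever the six points of $\xi$ and $\xi'$ are independent and each has law $P$ or $Q$.

*Step 2: proof of (13).* Expanding the square in $S=S_{\xi\xi'}$ gives

$$\begin{aligned}S(z,z')={}&(1-z)(1-z')\|a-a'\|^2+z(1-z')\|x-a'\|^2+(1-z)z'\|a-x'\|^2+zz'\|x-x'\|^2\\&+z(1-z)\big(\|a-b\|^2-\|x-b\|^2\big)+z'(1-z')\big(\|a'-b'\|^2-\|x'-b'\|^2\big).\end{aligned}$$

Call these eight squared distances $S_1,\dots,S_8$. Since $j\ge3$, they all have mean $s=2\tau_P$. If they all equalled $s$, then $S$ would be the constant $s$. Put

$$\Delta=\max_i|S_i/s-1|,\qquad L=\max\big(1,\max_is/S_i\big).$$

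On $[0,1]^2$ we have $|S-s|\le2s\Delta$. The first and second partial derivatives of $S$ are $O(s\Delta)$ there, and all higher ones vanish.

Suppose that $\Delta\le1/4$, so that $S\ge s/2$ on $[0,1]^2$. Taylor's formula with integral remainder, in each variable, gives

$$|K_j|\le\sup_{[0,1]^2}\big|\partial_z^j\partial_{z'}^j\psi(S)\big|.$$

By the chain rule, this derivative is a sum of terms, each equal to $\psi^{(l)}(S)$ times $l$ derivatives of $S$ whose orders add up to $2j$. A nonzero term has $l\ge j$ because $S$ is quadratic. So (1) gives $|K_j|\lesssim B\Delta^j$.

Suppose instead that $\Delta>1/4$, and use the definition of $K_j$ at the four corners of the square. The four terms without derivatives have coefficients summing to zero, and $|\psi(S_i)-\psi(s)|\lesssim BL\Delta$. Each remaining term is $O(B(L\Delta)^l)$ for some $1\le l\le2j-2$. Since $L\Delta>1/4$, we get $|K_j|\lesssim B(L\Delta)^{2j}$.

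In all cases $|K_j|\lesssim B\Delta^j+B(L\Delta)^{2j}$. Cauchy–Schwarz and Lemma A.2(i) and (ii) now give (13). ∎

### 3.3 Proof of Theorem 3

The lower bound is (9) with $\epsilon=\epsilon_0$. For the upper bound, translate and dilate so that the common mean is $0$ and the common covariance $\Sigma$ has operator norm $1$. Then $\tau=\operatorname{tr}\Sigma\ge r$. Let $X$ have law $P$ or $Q$. We first show that, for $q\le j$,

$$\Lambda_q:=\sup_{\|A\|=1}\mathbb E\langle A,X^{\otimes q}\rangle^2\lesssim\tau^{\lfloor q/2\rfloor}.\tag{14}$$

We may take $A$ symmetric. Each partial derivative of $\langle A,x^{\otimes q}\rangle$ is $q$ times the form defined by a slice of $A$, and the squared norms of the slices sum to one. Theorem 4 therefore gives

$$\operatorname{Var}\langle A,X^{\otimes q}\rangle\lesssim\Lambda_{q-1},\qquad\Lambda_q\lesssim\Lambda_{q-1}+\|\mathbb EX^{\otimes q}\|^2.$$

For even $q$, let $X'$ be an independent copy of $X$. By Theorem 5,

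$$\|\mathbb EX^{\otimes q}\|^2=\mathbb E\langle X,X'\rangle^q\lesssim(\operatorname{tr}\Sigma^2)^{q/2}\le\tau^{q/2}.$$

For odd $q\ge3$, the coordinates $X^{(i)}$ are centred, so

$$\|\mathbb EX^{\otimes q}\|^2=\sum_i\sup_{\|A\|=1}\operatorname{Cov}\big(X^{(i)},\langle A,X^{\otimes(q-1)}\rangle\big)^2\lesssim\tau\Lambda_{q-2}.$$

Since $\Lambda_0=\Lambda_1=1$, induction proves (14).

Now expand $\psi$ around $2\tau$ in $\rho^2=\iint\psi(\|x-y\|^2)\,d(P-Q)(x)\,d(P-Q)(y)$, as in [17]. With $V(x)=\|x\|^2-\tau$, we have

$$\|x-y\|^2-2\tau=V(x)+V(y)-2\langle x,y\rangle.$$

The $l$-th power of this is a combination of terms $V(x)^iV(y)^{i'}\langle x,y\rangle^q$ with $i+i'+q=l$. Such a term integrates to zero unless both $q+2i\ge j$ and $q+2i'\ge j$. All orders $l<j$ therefore vanish, and Lemma A.2(iii) gives $\rho^2\lesssim Br^{-j/2}$. This settles even $j$.

For odd $j$, expand one order further. The remainder is now $O(Br^{-(j+1)/2})$. At order $j$, only terms with $i=i'$ and $q=j-2i$ survive, and each integrates to

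$$\Big\|\int V(x)^i\,x^{\otimes q}\,d(P-Q)(x)\Big\|^2.$$

Theorems 4 and 5 give $\mathbb EV(X)^{2i}\lesssim\tau^i$. Since $q$ is odd, Cauchy–Schwarz and (14) give

$$\|\mathbb E\,V(X)^iX^{\otimes q}\|^2\le\mathbb EV(X)^{2i}\,\Lambda_q\lesssim\tau^{i+(q-1)/2}=\tau^{(j-1)/2}.$$

Multiplying by $|\psi^{(j)}(2\tau)|\lesssim B\tau^{-j}$ and using $\tau\ge r$, we conclude that $\rho^2\lesssim Br^{-(j+1)/2}$. ∎

## 4 Discussion

We determined the minimax error of MMD estimation between log-concave distributions jointly in the sample sizes, the effective rank and the radial kernel, for every order of matched moments. The known loss of sensitivity of MMD to higher moments in high dimension has two sources, which these results separate. The distance itself shrinks, at the rate given by Theorem 3. The standard estimators also retain noise from the lower moments, and this noise can be removed.

Our constants depend on $j$, and we have not studied the case in which $j$ grows with the dimension. The estimators also assume that the lower moments agree exactly. This holds automatically under the null hypothesis of a two-sample test, but for estimation it would be useful to know the rate when the moments agree only approximately.

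## A Auxiliary results

The first lemma is standard; see, for example, [9].

**Lemma A.1.** *Let $\rho\ge0$ and $\delta>0$. If $\mathbb EU=\rho^2$ and $\operatorname{Var}U\le\rho^2\delta^2+\delta^4$, then $\mathbb E(\sqrt{U_+}-\rho)^2\le2\delta^2$.*

*Proof.* If $\rho\ge\delta$, use $|\sqrt{U_+}-\rho|\le|U-\rho^2|/\rho$. Otherwise use $(\sqrt{U_+}-\rho)^2\le|U-\rho^2|$ and Cauchy–Schwarz. ∎

**Lemma A.2.** *Let $X$ and $Y$ be independent, with laws in $\mathcal L_r$ and equal means. Let $S=\|X-Y\|^2$ and $s=\mathbb ES$. For every $p\ge1$ and every integer $l\ge1$:*

*(i) $\|S/s-1\|_p\le C_p\,r^{-1/2}$.*

*(ii) $\|s/S\|_p\le C_p$, provided that $r\ge r_0(p)$.*

*(iii) The remainder $R_l=\psi(S)-\sum_{i<l}\psi^{(i)}(s)(S-s)^i/i!$ satisfies $\|R_l\|_2\le C_l\,B\,r^{-l/2}$.*

*Proof.* The vector $Z=X-Y$ is centred and log-concave. Its covariance $\Sigma$ has trace $s$ and operator norm at most $s/r$.

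(i) Theorem 4 gives $\operatorname{Var}S\le Cs^2/r$, and Theorem 5 extends this to all $p$.

(ii) Fix an integer $q>2p$, and let $G$ be an independent $q\times d$ matrix with i.i.d. standard Gaussian entries. Then

$$\mathbb E\|G\Sigma G^\top-sI_q\|_{\rm HS}^2=q(q+1)\operatorname{tr}\Sigma^2\le q(q+1)s^2/r.$$

For $r\ge16q(q+1)$, the event $E=\{G\Sigma G^\top\succeq\frac s2I_q\}$ therefore has probability at least $3/4$. For each fixed $z$, the event $\{\|Gz\|^2\le4q\|z\|^2\}$ also has probability at least $3/4$.

A log-concave density on $\mathbb R^q$ with identity covariance is bounded by a constant depending only on $q$. So on $E$, the conditional density of $GZ$ given $G$ is at most $C_qs^{-q/2}$. Consequently,

$$\tfrac12\,\mathbb P\{S\le\epsilon s\}\le\mathbb P\big(E\cap\{\|GZ\|^2\le4q\epsilon s\}\big)\le C_q\,\epsilon^{q/2}.$$

Since $q/2>p$, this proves (ii).

(iii) If $S\ge s/2$, Taylor's theorem and (1) give $|R_l|\le C_lB|S/s-1|^l$. If $S<s/2$, integrating (1) gives $|\psi(S)-\psi(s)|\le CB\log(s/S)$. The other terms of $R_l$ are then at most $C_lB$, and $|S/s-1|\ge1/2$. In both cases,

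$$|R_l|\le C_lB\,|S/s-1|^l\,\big(1+\log_+(s/S)\big).$$

By the second part of Theorem 5, $\|\log_+(s/S)\|_4\le C$. Cauchy–Schwarz and (i) complete the proof. ∎
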